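\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Risk-averse growth under fixed transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study long-run risk-sensitive investment, with relative risk aversion above one, when each transaction carries proportional costs and a constant fee. Time is discrete and short sales are excluded. Prices depend on a Markov process of factors, possibly hidden, which satisfies a two-sided Doeblin condition. Gross returns have moments of all real orders, and all assets other than cash can fall in the same period. For an investor who initially holds every asset, we express the optimal value through the values of the fee-free problem and of buy-and-hold. The value is the same for every positive fee and has up to three regimes. At low risk aversion the fee is irrelevant. At intermediate risk aversion the value is set by the probability that no asset grows. At high risk aversion it is optimal never to trade. In particular, the value can be discontinuous at zero fee. One strategy is optimal in all regimes, and it also attains the best exponential rate of the shortfall probability for all targets but at most one. In markets without cash, a fee that matters in the long run already matters at horizons logarithmic in wealth. When the factors are observed, there is an optimal strategy of Markovian form.
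\end{abstract}

\noindent\textbf{Keywords:} portfolio optimization, fixed transaction costs, risk-sensitive control, large deviations, shortfall probability, buy-and-hold, Markov process

\section{Introduction}

Brokers commonly charge both a percentage of the volume of an order and a constant fee. Long-run portfolio theory gives little weight to the second charge: wealth is expected to grow exponentially, so a constant fee should soon become negligible (see e.g. \cite{Feng}). Ergodic models therefore keep only proportional costs, or replace the fee by a fraction of wealth (\cite{BP2}, \cite{CIL}, \cite{MP}). Constant fees have been studied mainly in finite horizon and discounted problems (\cite{AMS}, \cite{BC}, \cite{Korn}, \cite{OS}). An exception is the work of Palczewski and Stettner \cite{PS1}, \cite{PS2}. In \cite{PS2} they prove, for a market with Markovian economic factors, that a constant fee does not change the optimal expected growth rate, and that a Markovian strategy attains this rate. They assume that the worst asset of each period earns, on average, more than a bound on the proportional cost of a transaction. A large deviations estimate then shows that the investor is poor at time $T$ only with exponentially small probability.

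A logarithmic investor can ignore such events. A more risk-averse investor cannot. In this paper performance is measured by the risk-sensitive functional (see \cite{BP1})
\begin{equation}\label{eq:J}
J_\theta(\Pi)=\liminf_{T\to\infty}\frac{-1}{\theta T}\ln \E\, X^\Pi(T)^{-\theta},\qquad \theta>0,
\end{equation}
where $X^\Pi$ is the wealth of the strategy $\Pi$. It is the growth rate of the certainty equivalent for relative risk aversion $1+\theta$, and the criterion of \cite{PS2} is its formal limit as $\theta\downarrow0$. Under proportional costs, (\ref{eq:J}) has been treated through Bellman equations by Stettner \cite{St} in a factor model, by Pitera and Stettner \cite{PiS} for i.i.d. returns, and by Jelito and Stettner \cite{JS} for log-L\'evy prices. These papers, like \cite{BP2}, use the homogeneity of costs to remove wealth from the state. We know of no earlier solution for a constant fee.

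We determine exactly when, and by how much, the fee changes the optimal value. We assume that the factors, which need not be observed, satisfy a two-sided Doeblin condition, that gross returns have all moments, and that all assets other than cash can fall simultaneously. The initial portfolio contains every asset. Let $-\Lambda(\theta)/\theta$ be the optimal value with proportional costs only, and let $-H(\theta)/\theta$ be the value of buy-and-hold. We prove that for \emph{every} positive fee the optimal value is $-\Psi(\theta)/\theta$, where
\begin{equation}\label{eq:Psi}
\Psi(\theta)=\max\Big\{\Lambda(\theta),\ \inf_{s\ge\theta}H(s)\Big\}.
\end{equation}
This formula produces two thresholds $0\le\theta_1\le\theta_2<\infty$. Up to $\theta_1$ the fee is irrelevant, and $\theta_1>0$ exactly when some asset has a positive growth rate. Between the thresholds the value equals $I_0/\theta$, where $I_0$ is the large deviations cost of a market in which no asset grows. From $\theta_2$ on, no strategy does better than buy-and-hold, however small the fee and however large the initial wealth. All three regimes occur for two independent, identically distributed log-normal stocks with positive growth rate. They also occur in markets that satisfy the assumptions of \cite{PS2}.

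The optimal value is attained, for all $\theta$ at once, by a strategy that does not depend on the law of the market. The same strategy minimizes the exponential rate of the probability that growth falls short of a target, with at most one exceptional target. Criteria of this type go back to Pham \cite{Pham} and Stutzer \cite{Stutzer}. The duality between shortfall and risk-sensitive control was proved for frictionless diffusions in \cite{HNS} and \cite{Nagai}. With a fee, the optimal rate function follows a tangent line to the fee-free one and then continues as that of buy-and-hold. We also find the horizon at which the fee begins to matter in markets without cash. Finally, when the factors are observed, we prove that for each $\theta$ there is an optimal strategy that depends only on the current holdings and factors.

The mechanism behind (\ref{eq:Psi}) is the following. With a probability that does not decay with the horizon, losses and fees exhaust the investor's ability to trade. The investor then stays frozen for as long as no single asset recovers. For the converse we must show that nothing worse can be forced, in particular by repeated passages between poverty and wealth. We take from \cite{PS2} the idea of suspending trade at low wealth. We combine it with a reserve spread over all assets and with Lyapunov functions that are products of powers of the holdings. Splitting capital among countably many strategies is a device of universal portfolio theory (\cite{Algoet}, \cite{BK}, \cite{Cover}). For uncontrolled random walks, related effects of an interface between two dynamics are studied in \cite{DE}.

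Section \ref{sec:prel} describes the model. Section \ref{sec:ass} contains the assumptions and the properties of buy-and-hold portfolios. In Section \ref{sec:est} we estimate finite horizon functionals, first without and then with the fee. The main results are stated and proved in Section \ref{sec:main}. Section \ref{sec:ext} treats large initial wealth and other cost structures. Lemmas that concern only proportional costs are proved in the Appendix.

\section{Preliminaries}\label{sec:prel}

The market is that of \cite{PS2}. The factors form a Markov chain $(Z(t))_{t\ge0}$ on a Polish space $E$ with transition kernel $P$. The noise $(\xi(t))_{t\ge1}$ is i.i.d., takes values in a Polish space and is independent of $Z$. The gross returns and prices of $d$ assets are
\[
\zeta(t)=\zeta\big(Z(t),\xi(t)\big)\in(0,\infty)^d,\qquad S^i(t)=\prod_{u=1}^t\zeta^i(u),
\]
where $\zeta$ is a Borel function. We write $\PP^z$ for the law given $Z(0)=z$, and $(\F_t)$ for the filtration of $(Z,\xi)$. At time $t\ge1$ the investor observes $O(t)$, a Borel function of $(Z(t),\xi(t))$ with values in a Polish space. We require $\zeta(t)$ to be a coordinate of $O(t)$. If $Z(t)$ is a coordinate too, we say that the factors are observed.

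A position is a vector $y\in\R^d_+$ of amounts of money held in the assets. Products and inequalities of vectors are coordinatewise, $|v|=\sum_i|v^i|$, and $y^\circ=(1/d,\dots,1/d)$. A change $v\ne0$ of the position costs $c(v)+C$, where $C\ge0$ is the fee and
\[
c(v)=\sum_{i=1}^d\big(c^1_i(v^i)^++c^2_i(v^i)^-\big),\qquad c^1_i,c^2_i\in[0,1).
\]
Let $A_C(y)$ consist of $y$ itself and of all $y'\in\R^d_+$ with
\begin{equation}\label{eq:budget}
|y'|+c(y'-y)+C\le|y|.
\end{equation}
A strategy starting from $Y(0)=y$ chooses at each $t\ge0$ a position $Y^+(t)\in A_C(Y(t))$, as a Borel function of $O(1),\dots,O(t)$. Its next position and its wealth are
\[
Y(t+1)=Y^+(t)\zeta(t+1),\qquad X(t)=|Y(t)|.
\]
Strategies for $C=0$ are called \emph{fee-free}. A strategy for any $C$ is also a fee-free strategy.

Inequality (\ref{eq:budget}) allows money to be discarded, which is only a convenience. Indeed, it remains true when $y$ is increased, and $y'$ can then be increased until equality holds. Hence every strategy is dominated coordinatewise by an exactly self-financing one.

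We shall use two properties of the costs. Put $\bar c=\max_i\max(c^1_i,c^2_i)$ and $\eta=(1-\bar c)/(1+\bar c)$. Since $c(y'-y)\le\bar c(|y'|+|y|)$,
\begin{equation}\label{eq:move}
|y'|\le\eta|y|-C\quad\text{implies (\ref{eq:budget})}.
\end{equation}
Next, $c$ is subadditive. Therefore a finite or countable sum of strategies with summable initial positions is a strategy. We call the summands \emph{accounts}. On a date when one account pays the fee, that is, satisfies (\ref{eq:budget}), the other accounts may trade as if $C=0$.

\section{Assumptions and properties of buy-and-hold portfolios}\label{sec:ass}

An asset is called \emph{cash} if $\zeta^i\equiv1$, and \emph{risky} otherwise. The market need not contain cash. Our assumptions are:
\begin{itemize}
\item[(A1)] There is $\kappa<\infty$ such that $P(z,\cdot)\le\kappa P(z',\cdot)$ for all $z,z'\in E$.
\item[(A2)] $\E^z\zeta^i(1)^p<\infty$ for all $z$, $i$ and $p\in\R$.
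\item[(A3)] There is a risky asset, and $\PP^z\{\zeta^i(1)<1\text{ for all risky }i\}>0$ for some $z$.
\end{itemize}
Fix $z_0\in E$ and write $\PP=\PP^{z_0}$. By (A1) and the Markov property, the conditional law of $(Z(t+u),\xi(t+u))_{u\ge1}$ given $\F_t$ lies between $\kappa^{-1}\PP$ and $\kappa\PP$. We use this throughout. Together with (A3) it gives $\delta\in(0,1)$ such that
\begin{equation}\label{eq:fall}
\PP^z\{\zeta^i(1)\le e^{-\delta}\text{ for all risky }i\}\ge\delta,\qquad z\in E.
\end{equation}
A period in which this event occurs is called a \emph{fall}. The letter $K$ denotes constants that may change from line to line and never depend on the time horizon.

For $a\in\R^d$ and $y\in(0,\infty)^d$ let
\[
f_a(y)=\prod_{i=1}^d(y^i)^{-a_i}.
\]
If $a\ge0$, then $f_a$ is non-increasing and
\begin{equation}\label{eq:fa}
|y|^{-|a|}\le f_a(y).
\end{equation}
The transition operator in the absence of trading is $\T w(y,z)=\E^z w(y\zeta(1),Z(1))$. For $\varphi:[0,\infty)\to\R$ put
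\[
\varphi^*(k)=\sup_{\theta\ge0}\big(-\theta k-\varphi(\theta)\big),\qquad k\in\R.
\]
The first theorem collects consequences of standard theory.

\begin{theorem}\label{thm:price}
Assume (A1)--(A2).
\begin{itemize}
\item[i)] The limit $\Phi(a)=\lim_n\frac1n\ln\E f_a(S(n))$ exists and is a finite, convex, differentiable function on $\R^d$. The number $\mu_i=-\partial_i\Phi(0)$ is the stationary mean of $\ln\zeta^i$. There are Borel functions $r_a:E\to[1,\kappa]$ such that $F_a(y,z)=f_a(y)r_a(z)$ satisfies $\T F_a=e^{\Phi(a)}F_a$.
\item[ii)] The function
\begin{equation}\label{eq:H}
H(\theta)=\min\{\Phi(a):\ a\ge0,\ |a|=\theta\},\qquad\theta\ge0,
\end{equation}
is convex and continuous, and $\lim_n\frac1n\ln\E^z|yS(n)|^{-\theta}=H(\theta)$ for all $z$ and $y\in(0,\infty)^d$.
\item[iii)] For $k\in\R$ and $\epsilon>0$,
\[
\liminf_{n\to\infty}\frac1n\ln\PP\Big\{\max_iS^i(n)\le e^{n(k+\epsilon)}\Big\}\ge-H^*(k).
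\]
\end{itemize}
\end{theorem}

\begin{proof}
Consider the operator $\mathcal L_ar(z)=\E^z[f_a(\zeta(1))r(Z(1))]$ on bounded Borel functions. It is analytic in $a$ by (A1)--(A2), and $\mathcal L_ar(z)\le\kappa\mathcal L_ar(z')$ for $r\ge0$. By Birkhoff's theorem \cite{Birkhoff}, such an operator has a simple positive leading eigenvalue, a positive eigenfunction and a spectral gap. The eigenvalue is $e^{\Phi(a)}$, and perturbation theory gives its analyticity and its derivative at $0$ (see also \cite{INN}). Normalizing the eigenfunction by $\inf r_a=1$ yields (i). Convexity follows from H\"older's inequality.

By the G\"artner--Ellis theorem (\cite{DZ}, Theorem 2.3.6), $\frac1n\ln S(n)$ satisfies the large deviation principle with the good convex rate function $I(v)=\sup_a(-a\cdot v-\Phi(a))$. Varadhan's lemma (\cite{DZ}, Theorem 4.3.1) applies because $\Phi$ is finite. It shows that the limit in (ii) equals
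\[
\sup_v\big(-\theta\max_iv^i-I(v)\big)=\sup_v\ \min_{a\ge0,\,|a|=\theta}\big(-a\cdot v-I(v)\big).
\]
This is $H(\theta)$ by the minimax theorem. Convexity and continuity are clear from (\ref{eq:H}).

The function $\hat I(k)=\inf\{I(v):\max_iv^i\le k\}$ is convex, non-increasing and lower semicontinuous, and $\sup_k(-\theta k-\hat I(k))=H(\theta)$ for $\theta\ge0$. Hence $\hat I=H^*$, and (iii) is the large deviations lower bound.
\end{proof}

By (i), $e^{-t\Phi(a)}F_a(yS(t),Z(t))$ is a martingale. The next lemma bounds an occupation time discounted at exactly this critical rate.

\begin{lemma}\label{lem:green}
Assume (A1)--(A2). Let $\Phi(b)>\Phi(a)$, $R>0$ and $n\ge1$. Put $Y(t)=yS(t)$ with $y\in(0,\infty)^d$. Let $\tau$ be a stopping time of $(\F_{jn})_{j\ge0}$ such that $f_b(Y(jn))\le Rf_a(Y(jn))$ for $j<\tau$. Then
\[
\E^z\sum_{j<\tau}e^{-jn\Phi(a)}f_b(Y(jn))\le Kf_a(y),
\]
where $K$ does not depend on $y$, $z$, $\tau$.
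\end{lemma}

\begin{proof}
For $B>0$ let
\[
w=BF_a-F_b+\frac{F_b^2}{BF_a}\ \ge0.
\]
On the set $\{f_b\le Rf_a\}$, assumption (A2) gives $\T^n(F_b^2/F_a)\le K_1f_b^2/f_a\le K_1RF_b$. On this set, therefore,
\[
\T^nw\le e^{n\Phi(a)}w-\big(e^{n\Phi(b)}-e^{n\Phi(a)}-K_1R/B\big)F_b .
\]
Take $B$ so large that the bracket is positive. Summing the discounted inequality up to $\tau$ bounds the required expectation by $Kw(y,z)$. If $f_b(y)\le Rf_a(y)$, then $w(y,z)\le Kf_a(y)$. Otherwise $\tau=0$.
\end{proof}

We record a special case. Let $a\ge0$, $0<\theta<|a|$ and $H(\theta)>\Phi(a)$. For $b=\theta a/|a|$ we have $\Phi(b)>\Phi(a)$. By (\ref{eq:fa}), $|y|^{-\theta}\le f_b(y)\le|y|^{|a|-\theta}f_a(y)$. So if $|Y(jn)|\le R$ for $j<\tau$, then
\begin{equation}\label{eq:green}
\E^z\sum_{j<\tau}e^{-jn\Phi(a)}|Y(jn)|^{-\theta}\le Kf_a(y).
\end{equation}

We close the section with comments on the assumptions.

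(1) Condition (A1) holds for i.i.d. returns, for finite chains with a positive transition matrix, and for kernels with a density bounded above and away from zero. It is stronger than the uniform ergodicity used in \cite{PS2}, and it excludes Gaussian autoregressive factors. On the other hand, we need no Feller property, no lower bound on returns and no relation between returns and costs.

(2) Conditions (A2) and (A3) hold when the risky log-returns are conditionally Gaussian, with bounded mean and with bounded non-singular covariance. Cash may be present.

(3) Condition (A3) rules out an asset whose return is always positive. Section \ref{sec:ext} shows that a bank account with a rate bounded away from zero makes the fee irrelevant, unless the fee is indexed to it.

\section{Finite horizon functionals and estimates}\label{sec:est}

Assumptions (A1)--(A2) are in force throughout this section.

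\subsection{Proportional costs}

The four lemmas of this subsection are proved in the Appendix. A \emph{rule} of length $n$ is a fee-free strategy over $n$ periods that starts from $y^\circ$. Let $\G_n$ be the set of terminal wealths of such rules, and put
\[
u_n(\theta)=\inf_{G\in\G_n}\E\,G^{-\theta},\qquad\Lambda(\theta)=\lim_{n\to\infty}\frac1n\ln u_n(\theta),\qquad\Lambda(0)=0.
\]

\begin{lemma}\label{lem:mult}
For $\theta>0$ the limit $\Lambda(\theta)$ exists and is finite. There is $K=K(\theta)$ with the following properties.
\begin{itemize}
\item[i)] $K^{-1}e^{n\Lambda(\theta)}\le u_n(\theta)\le Ke^{n\Lambda(\theta)}$, and every strategy satisfies
\[
\E^z[X(t+n)^{-\theta}\,|\,\F_t]\ge K^{-1}e^{n\Lambda(\theta)}X(t)^{-\theta}.
\]
\item[ii)] For every rule of length $N$ and every stopping time $\tau\le N$ of the observations, $\E[e^{-\tau\Lambda(\theta)}X(\tau)^{-\theta}]\ge K^{-1}$.
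\item[iii)] For each $N$ there is a rule of length $N$ such that $\E^z[e^{-\tau\Lambda(\theta)}X(\tau)^{-\theta}]\le K$ for all $z$ and all $(\F_t)$-stopping times $\tau\le N$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:dense}
There is a countable family $\mathcal R_n$ of rules of length $n$, depending only on $c$ and on the observation space, over which the infimum of $\E\,G^{-\theta}$ equals $u_n(\theta)$ for every $\theta>0$.
\end{lemma}

\begin{lemma}\label{lem:dual}
The function $\Lambda$ is convex and continuous on $[0,\infty)$. Let $\Lambda^*(k)<\infty$ and $\epsilon>0$. There is $n_0$ such that for $n\ge n_0$, for all $t$, $z$ and for every strategy,
\[
\PP^z\big\{X(t+n)\le e^{n(k+\epsilon)}X(t)\,\big|\,\F_t\big\}\ge e^{-n(\Lambda^*(k)+\epsilon)}.
\]
\end{lemma}

Buy-and-hold is a rule, so $\Lambda\le H$. The next lemma gives two cases of strict inequality, at any level of proportional costs. The first is a risk-sensitive counterpart of volatility-induced growth \cite{DES}. We write $\mathbf e_i$ for the unit vectors.

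\begin{lemma}\label{lem:strict}
Let $\theta>0$.
\begin{itemize}
\item[i)] Suppose that a minimizer $a$ in (\ref{eq:H}) has $a_i,a_j>0$ and that $t\mapsto\Phi(a+t(\mathbf e_i-\mathbf e_j))$ is not constant. Then $\Lambda(\theta)<H(\theta)$.
\item[ii)] Suppose that $\Lambda(\theta)\le\rho<H(\theta)$ and that $\theta_0=\min\{s>\theta:H(s)=\rho\}$ exists. Then $\Lambda(\theta_0)<\rho$.
\end{itemize}
\end{lemma}

\subsection{Lower bounds in the presence of a fee}

In this subsection we also assume (A3) and $C>0$. By (\ref{eq:fall}),
\[
\Phi(a)\ge\ln\delta+\delta\sum_{i\text{ risky}}a_i,\qquad a\ge0,
\]
and $\Phi$ does not depend on the cash coordinates. Hence $H$ attains its minimum. Define
\[
I_0=-\min H,\qquad\theta_2=\min\{\theta\ge0:H(\theta)=-I_0\},\qquad\theta_1=\min\{\theta\ge0:\Lambda(\theta)=-I_0\}.
\]
Since $\Lambda(0)=0\ge-I_0\ge\Lambda(\theta_2)$, the number $\theta_1$ exists and $\theta_1\le\theta_2$. By convexity, the function (\ref{eq:Psi}) is
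\begin{equation}\label{eq:three}
\Psi(\theta)=\begin{cases}\Lambda(\theta),&0\le\theta\le\theta_1,\\-I_0,&\theta_1\le\theta\le\theta_2,\\H(\theta),&\theta\ge\theta_2.\end{cases}
\end{equation}

The following proposition says that no strategy avoids stagnation or decline at a better exponential rate than buy-and-hold.

\begin{proposition}\label{prop:trap}
Let $k\le0$ with $H^*(k)<\infty$, and let $\epsilon,x>0$. There is $K$ such that for all $T\ge1$, all $z$ and every strategy with $X(0)\le x$,
\[
\PP^z\big\{X(T)\le Ke^{(k+\epsilon)T}\big\}\ge K^{-1}e^{-(H^*(k)+\epsilon)T}.
\]
\end{proposition}

\begin{proof}
If $k<0$, decrease $\epsilon$ so that $k'=k+\epsilon<0$. If $k=0$, put $k'=0$. Let $\iota=H^*(k)+\epsilon>0$, and let $M(t)$ be the maximum of $S^i(t)$ over the risky assets. We first find $n$ and $R\ge1$ such that the event
\[
\Gamma=\Big\{M(n)\le e^{k'n},\ \max_{t\le n}M(t)\le R\Big\}
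\]
has $\PP^z(\Gamma)\ge e^{-\iota n}$ for all $z$. It suffices to find $n$ with $\PP\{M(n)\le e^{k'n}\}\ge2\kappa e^{-\iota n}$ and then take $R$ large. For $k<0$ this follows from Theorem \ref{thm:price}(iii). For $k=0$, apply that theorem over $m$ periods with a small $\epsilon'$, and let these periods be followed by $l=\lceil\epsilon'm/\delta\rceil$ falls. For large $m$,
\[
\PP\{M(m+l)\le1\}\ge e^{-m(H^*(0)+\epsilon')}\delta^l .
\]
Thus $n=m+l$ works if $\epsilon'(1+|\ln\delta|/\delta)<\epsilon$ and $m$ is large.

Choose $N$ with $Rxe^{-\delta N}\le C/2$. Construct a measure $\Q^z$ by successive conditioning. Given the past, each of the first $N$ periods is conditioned to be a fall, and each later block of $n$ periods is conditioned on the shifted event $\Gamma$. Then
\begin{equation}\label{eq:dens}
\frac{d\Q^z}{d\PP^z}\Big|_{\F_t}\le K_0e^{\iota t},\qquad K_0=\delta^{-N}e^{\iota n}.
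\end{equation}

\emph{The case $k<0$.} There is no cash, since cash implies $H\le0$ and so $H^*(k)=\infty$. Under $\Q^z$, every strategy therefore has $X(N)\le xe^{-\delta N}$. From then on wealth stays at most $C/2$ as long as there is no transaction, so no transaction is ever possible. Thus $X(T)\le Ke^{k'T}$ holds $\Q^z$-a.s., and (\ref{eq:dens}) gives the claim.

\emph{The case $k=0$.} Now the investor may shelter in cash, so we count the fees paid. We prove by induction on $j$ that $|Y^+(0)|\le\min(x,jC/2)$ implies
\[
\PP^z\{X(T)\le x+C\}\ge K_0^{-j}e^{-\iota T},\qquad T\ge1,\ z\in E.
\]
For $j=0$ wealth is zero. Let $j\ge1$, and let $\tau$ be the first $t\ge1$ with $Y^+(t)\ne Y(t)$, truncated at $T$. Under $\Q^z$, untraded risky holdings do not increase before time $N$ and are worth at most $C/2$ afterwards. Hence the event $B=\{X(\tau)\le|Y^+(0)|+C/2\}\in\F_\tau$ has $\Q^z$-probability one. By (\ref{eq:dens}),
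\[
\E^z[e^{\iota\tau};B]\ge K_0^{-1}.
\]
On $B\cap\{\tau=T\}$ we have $X(T)\le x+C$. On $B\cap\{\tau<T\}$ the fee is paid at $\tau$, so $|Y^+(\tau)|\le|Y^+(0)|-C/2$ and the induction hypothesis applies from time $\tau$. Therefore
\[
\PP^z\{X(T)\le x+C\}\ge K_0^{-(j-1)}\E^z[e^{-\iota(T-\tau)};B]\ge K_0^{-j}e^{-\iota T}.
\]
Taking $j=\lceil2x/C\rceil$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:lower}
For $\theta,\epsilon,x>0$ there is $K$ such that $\E^zX(T)^{-\theta}\ge K^{-1}e^{(\Psi(\theta)-\epsilon)T}$ for all $T$, $z$ and every strategy with $X(0)\le x$.
\end{corollary}

\begin{proof}
For $\theta\le\theta_1$ use Lemma \ref{lem:mult}(i). Proposition \ref{prop:trap} gives such a bound with $\Psi(\theta)$ replaced by $-\theta k-H^*(k)$, for any $k\le0$ with $H^*(k)<\infty$. The choice $k=0$ gives $-I_0$. For $\theta\ge\theta_2$, the choice $k=-H'_+(\theta)\le0$ gives $H(\theta)$.
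\end{proof}

\subsection{Upper bounds in the presence of a fee}\label{sub:upper}

Here (A3) is not needed. Fix a rule $g$ of length $n\ge2$, with terminal position $Y^g$ and terminal wealth $G=|Y^g|$. Fix a level $L\ge3(C+1)/\eta$, and put $\gamma=\eta/(6d)$.

The strategy $\Pi(g,L)$ divides time into blocks $\{jn,\dots,jn+n-1\}$. Consider one block, which starts with position $y\in(0,\infty)^d$ and wealth $x=|y|$. Within it we count time from $0$ and restart prices at $1$. If $x<L$, the block is \emph{idle} and contains no transactions. If $x\ge L$, the block is \emph{active} and proceeds as follows.
\begin{itemize}
\item At time $0$ one transaction creates two accounts. The reserve holds $(\eta x/3)y^\circ$. The trading account holds $\eta x/3$ times the first position chosen by $g$. This is possible by (\ref{eq:move}), because
\begin{equation}\label{eq:slack}
2\eta x/3+1\le\eta x-C.
\end{equation}
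\item At each time $0<t<n$ we check whether $(1-\bar c)\gamma x|S(t)|\ge nC$. If so, the reserve sells the amounts $\gamma xS(t)/n$ and pays the fee from the proceeds, while the trading account follows $g$. If not, the block \emph{fails}, and there are no further transactions in it.
\end{itemize}
The reserve always keeps at least half of its shares. Let $Y'$ be the position after $n$ periods, $X'=|Y'|$, and let $D_x\subseteq D_L$ be the event of failure. In an active block,
\begin{equation}\label{eq:block}
Y(t)\ge\gamma xS(t)\quad\text{for }1\le t\le n,\qquad Y'\ge\gamma xY^g\quad\text{outside }D_x.
\end{equation}
We write $K'$ for constants that may depend on $n$ and $L$. By (A2) and Markov's inequality, any $W\ge0$ with moments of all orders satisfies
\begin{equation}\label{eq:fail}
\E[W;D_x]\le K'(W,p)\,x^{-p},\qquad p>0.
\end{equation}

Let $\E_j=\E^z[\,\cdot\,|\,\F_{jn}]$. In an active block (\ref{eq:block}) gives
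\[
\E_j(X')^{-p}\le\kappa(\gamma x)^{-p}\big(\E\,G^{-p}+\E[|S(n)|^{-p};D_L]\big).
\]
Call $g$ \emph{good for $p$} if $\E\,G^{-p}\le2^{p+1}u_n(p)$. Given $\epsilon>0$, take first $n$ and then $L$ large. By Lemma \ref{lem:mult}(i) and (\ref{eq:fail}), a rule that is good for $p$ then satisfies
\begin{equation}\label{eq:active}
\E_j(X')^{-p}\le e^{n(\Lambda(p)+\epsilon)}x^{-p}\quad\text{in active blocks}.
\end{equation}

\begin{proposition}\label{prop:upper}
Let $\theta>0$, $a\ge0$, $|a|\ge\theta$ and $\rho>\max(\Lambda(\theta),\Phi(a))$. If $n$ is large, $g$ is good for $\theta$, and $L$ is large, then $\Pi(g,L)$ satisfies
\[
\E_jX(T)^{-\theta}\le K'e^{\rho(T-jn)}\big(X(jn)^{-\theta}+f_a(Y(jn))\big),\qquad T\ge jn.
\]
\end{proposition}

\begin{proof}
In both kinds of block, $f_a(Y')\le\gamma^{-|a|}f_a(y)f_a(S(n))$. For active blocks this follows from (\ref{eq:block}) and (\ref{eq:fa}). Hence, for large $n$,
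\[
\E_jf_a(Y')\le\kappa\gamma^{-|a|}e^{n\Phi(a)}f_a(y)\le\tfrac12e^{n\rho}f_a(y).
\]
In an active block $\E_j(X')^{-\theta}\le e^{n\rho}x^{-\theta}$ by (\ref{eq:active}). In an idle block $x<L$, so
\[
\E_j(X')^{-\theta}\le K'x^{-\theta}\le K'L^{|a|-\theta}f_a(y).
\]
Consequently, for large $B$ the function $w(y)=|y|^{-\theta}+Bf_a(y)$ satisfies $\E_jw(Y')\le e^{n\rho}w(y)$ in every block. Iterate this inequality. A final incomplete block costs a factor $K'$, since $X(t)\ge\gamma x\min_iS^i(t)$ within any block.
\end{proof}

\section{Risk-sensitive optimal portfolios}\label{sec:main}

We can now state the main results. Throughout this section $C>0$ and the initial position is $y\in(0,\infty)^d$. An infimum over $\Pi$ inside a limit allows the strategy to depend on the horizon.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). There is a strategy $\Pi^*$, depending only on $y$, on the costs and on the observation space, such that for all $z\in E$ and all $\theta>0$
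\[
\lim_{T\to\infty}\frac1T\ln\E^zX^{\Pi^*}(T)^{-\theta}=\lim_{T\to\infty}\frac1T\ln\inf_\Pi\E^zX^\Pi(T)^{-\theta}=\Psi(\theta).
\]
In particular, $\Pi^*$ maximizes every functional $J_\theta$, and the optimal value $-\Psi(\theta)/\theta$ does not depend on $C$, $y$, $z$.
\end{theorem}

\begin{corollary}\label{cor:regimes}
Assume (A1)--(A3) and let $\theta>0$.
\begin{itemize}
\item[i)] For $\theta\le\theta_1$ the fee does not change the optimal value. Moreover, $\theta_1>0$ if and only if $\max_i\mu_i>0$. Otherwise $\theta_1=\theta_2=0$.
\item[ii)] For $\theta_1<\theta\le\theta_2$ the optimal value is $I_0/\theta$, which is strictly less than the value without the fee.
\item[iii)] For $\theta\ge\theta_2$ it is optimal never to trade. The value is strictly less than without the fee whenever the condition of Lemma \ref{lem:strict}(i) holds.
\end{itemize}
\end{corollary}

Note that in cases (ii) and (iii) the formula for the value involves neither the proportional costs nor the investor's information.

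For shortfall probabilities put $k_1=-\Lambda'_-(\theta_1)\ge0$, with $k_1=\infty$ if $\theta_1=0$. Let $k_0=\inf\{k:\Psi^*(k)<\infty\}$.

\begin{theorem}\label{thm:short}
Assume (A1)--(A3). For every $z$ and every real $k\ne k_0$,
\[
\lim_{T\to\infty}\frac1T\ln\PP^z\{X^{\Pi^*}(T)\le e^{kT}\}=\lim_{T\to\infty}\frac1T\ln\inf_\Pi\PP^z\{X^\Pi(T)\le e^{kT}\}=-\Psi^*(k),
\]
where
\begin{equation}\label{eq:rate}
\Psi^*(k)=\begin{cases}H^*(k),&k\le0,\\I_0-\theta_1k,&0\le k\le k_1,\\\Lambda^*(k),&k\ge k_1.\end{cases}
\end{equation}
\end{theorem}

Without cash $H(\theta)\ge\delta\theta+\ln\delta$, so $k_0\le-\delta$ and the theorem covers $k=0$. In such a market no strategy makes the probability of a long-run loss decay at a better exponential rate than buy-and-hold does.

The strategy $\Pi^*$ uses the whole history. For a given $\theta$ and observed factors, memory can be dispensed with. Moreover, the exponent is then attained up to a constant factor.

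\begin{theorem}\label{thm:markov}
Assume (A1)--(A3) and that the factors are observed. Let $\theta>0$. There are Borel functions $V:\R^d_+\times E\to(0,\infty]$ and $p:\R^d_+\times E\to\R^d_+$ such that $V$ is finite on $(0,\infty)^d\times E$, $p(y,z)\in A_C(y)$, and
\begin{equation}\label{eq:bellman}
V(y,z)\ge|y|^{-\theta},\qquad\T V\big(p(y,z),z\big)\le e^{\Psi(\theta)}V(y,z).
\end{equation}
The Markovian strategy $Y^+(t)=p(Y(t),Z(t))$ maximizes $J_\theta$ and satisfies
\[
\E^zX(T)^{-\theta}\le V(y,z)e^{T\Psi(\theta)},\qquad T\ge0.
\]
\end{theorem}

For $\theta\le\theta_1$ this bound can be compared with Lemma \ref{lem:mult}(i). It shows that the fee reduces the optimal certainty equivalent by at most a constant factor, uniformly in the horizon.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Enumerate the strategies $\Pi(g,L)$ with $n\ge2$, $g\in\mathcal R_n$ and integer $L\ge3(C+1)/\eta$. Start the $j$-th of them from $2^{-j}y$, and let $\Pi^*$ be their sum.

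Fix $\theta>0$ and $\rho>\Psi(\theta)$. By (\ref{eq:Psi}) and (\ref{eq:H}), there is $a\ge0$ with $|a|\ge\theta$ and $\Phi(a)<\rho$. By Lemma \ref{lem:dense} and Proposition \ref{prop:upper}, one of the accounts has $\E^zX(T)^{-\theta}=O(e^{\rho T})$. The wealth of $\Pi^*$ is at least the wealth of this account. Hence the upper limit for $\Pi^*$ is at most $\Psi(\theta)$. Corollary \ref{cor:lower} gives the opposite inequality, uniformly over all strategies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regimes}]
The values are read from (\ref{eq:three}), and optimality of buy-and-hold follows from Theorem \ref{thm:price}(ii). Each of $\theta_1,\theta_2$ is positive exactly when $I_0=-\min_{a\ge0}\Phi(a)>0$. By convexity, this happens exactly when some $\partial_i\Phi(0)=-\mu_i$ is negative.

If $\theta_1<\theta_2$, then $\theta_1>0$. Lemma \ref{lem:strict}(ii), applied to $\theta_1$ and $\rho=-I_0$, gives $\Lambda(\theta_2)<-I_0$. By convexity $\Lambda<-I_0$ on $(\theta_1,\theta_2]$. The last assertion of (iii) is Lemma \ref{lem:strict}(i).
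\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
We have $-I_0\le\Psi\le H$, and $\Psi=-I_0$ on $[\theta_1,\theta_2]$. For $k\le0$ the supremum defining $\Psi^*(k)$ may thus be restricted to $\theta\ge\theta_2$, which gives $H^*(k)$. For $k\ge0$ it may be restricted to $\theta\le\theta_1$. If $\theta_1>0$, the concave function $-\theta k-\Lambda(\theta)$ has left derivative $k_1-k$ at $\theta_1$. This proves (\ref{eq:rate}).

Chebyshev's inequality and Theorem \ref{thm:main} bound the upper limit for $\Pi^*$ by $-\Psi^*(k)$. We claim that, for all $k$ and $\epsilon>0$,
\begin{equation}\label{eq:claim}
\liminf_{T\to\infty}\frac1T\ln\inf_\Pi\PP^z\{X^\Pi(T)\le e^{(k+\epsilon)T}\}\ge-\Psi^*(k).
\end{equation}
For $k\le0$ this follows from Proposition \ref{prop:trap}, and for $k\ge k_1$ from Lemma \ref{lem:dual}. If $\theta_1=0$, then $I_0=0$ and the case $k=0$ covers all $k>0$.

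There remains $0<k<k_1<\infty$. Put $\lambda=k/k_1$. Apply Proposition \ref{prop:trap} with target $0$ to the first $\lfloor(1-\lambda)T\rfloor$ periods, and Lemma \ref{lem:dual} with target $k_1$ to the remaining ones. The overall target is $\lambda k_1=k$, and the overall rate is
\[
(1-\lambda)I_0+\lambda(I_0-\theta_1k_1)=I_0-\theta_1k.
\]
This proves (\ref{eq:claim}). Apply it at $k-\epsilon$ and let $\epsilon\downarrow0$. The convex function $\Psi^*$ is infinite to the left of $k_0$ and continuous to the right of it, so the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
Put $\rho=\Psi(\theta)$.

\emph{Step 1. Reduction to a bound at stopping times.} Let $V_0(y,z)=|y|^{-\theta}$ and
\[
V_{N+1}(y,z)=\max\Big\{|y|^{-\theta},\ e^{-\rho}\min_{y'\in A_C(y)}\T V_N(y',z)\Big\}.
\]
The correspondence $A_C$ has a closed graph and is locally bounded. By Fatou's lemma, each $V_N$ is therefore lower semicontinuous in $y$. We use Corollary 1 of \cite{BrP}: a Borel function on a Borel set with non-empty compact sections, lower semicontinuous on each section, has a Borel minimizer. It shows that each $V_N$ is Borel.

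The sequence $V_N$ increases to a function $V$. Minima over a compact set commute with increasing limits of lower semicontinuous functions. So $V$ is a fixed point of the recursion, and a Borel minimizer $p$ satisfies (\ref{eq:bellman}). Iterating (\ref{eq:bellman}) gives the bound on $\E^zX(T)^{-\theta}$. Optimality then follows from Theorem \ref{thm:main}, provided that $V(y,z)<\infty$.

Backward induction on the Snell envelope shows that every strategy from $y$ satisfies
\begin{equation}\label{eq:snell}
V_N(y,z)\le\sup_{\tau\le N}\E^z\big[e^{-\rho\tau}X(\tau)^{-\theta}\big].
\end{equation}
It thus suffices to find, for each $N$, a strategy for which the right-hand side is bounded independently of $N$.

If $H(\theta)\le\rho$, buy-and-hold will do. Indeed, for a minimizer $a$ in (\ref{eq:H}), the process $e^{-\rho t}X(t)^{-\theta}$ is dominated by the supermartingale $e^{-\rho t}F_a(Y(t),Z(t))$.

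Assume from now on that $H(\theta)>\rho$. By (\ref{eq:three}), $\theta<\theta_2$ and $H(\theta_2)\le\rho$. Hence $\theta_0=\min\{s>\theta:H(s)=\rho\}$ exists. Take $a\ge0$ with $|a|=\theta_0$ and $\Phi(a)=\rho$. Lemma \ref{lem:strict}(ii) gives $\Lambda(\theta_0)<\rho$. We use this gap to build an account, managed with the larger parameter $\theta_0$, that pays all the fees.

\emph{Step 2. The account that pays the fees.} Let $g$ follow for $n-1$ periods a rule that is good for $\theta_0$. It then moves to $\eta y^\circ$ times its current wealth. Thus $\E f_a(Y^g)\le Ke^{n\Lambda(\theta_0)}$, with $K$ independent of $n$. Let $Y$ and $X$ be the position and wealth of $\Pi(g,L)$ started from $y$. In an active block with initial wealth $x$, (\ref{eq:block}) gives
\[
\E_jf_a(Y')\le\kappa(\gamma x)^{-\theta_0}\big(\E f_a(Y^g)+\E[f_a(S(n));D_L]\big)\le\frac1{2\kappa}e^{n\rho}x^{-\theta_0},
\]
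provided that $n$ and then $L$ are large. Fix such $n$ and $L$, and put
\[
U_j=e^{-\rho jn}F_a(Y(jn),Z(jn)).
\]
Then $\E_jU_{j+1}=U_j$ in idle blocks and $\E_jU_{j+1}\le U_j/2$ in active blocks. Therefore
\begin{equation}\label{eq:sumact}
\E^z\sum_{j\text{ active}}U_j\le2U_0,\qquad\E^z\sum_{j\text{ active}}U_{j+1}\le U_0.
\end{equation}
Each maximal sequence of idle blocks begins at time $0$ or right after an active block. Apply (\ref{eq:green}) at the beginning of each such sequence and use (\ref{eq:sumact}). This yields
\begin{equation}\label{eq:sumidle}
\E^z\sum_{j\text{ idle}}e^{-\rho jn}X(jn)^{-\theta}\le K'U_0.
\end{equation}

Call a date \emph{quiet} if $\Pi(g,L)$ does not pay the fee on it. We claim that
\begin{equation}\label{eq:quiet}
\Sigma:=\E^z\sum_{t\text{ quiet}}e^{-\rho(t+1)}\big(1+X(t+1)^{-\theta}\big)<\infty.
\end{equation}
In an idle block $1\le L^\theta X(jn)^{-\theta}$, so its conditional contribution is at most $K'e^{-\rho jn}X(jn)^{-\theta}$. An active block contains quiet dates only if it fails. By (\ref{eq:block}) and (\ref{eq:fail}), its conditional contribution is at most $K'e^{-\rho jn}X(jn)^{-\theta_0}\le K'U_j$. Now (\ref{eq:quiet}) follows from (\ref{eq:sumact}) and (\ref{eq:sumidle}).

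\emph{Step 3. Accounts that trade without the fee.} Fix $N$. A \emph{spell} is a maximal interval of dates that are not quiet. A spell begins at the first date $s$ of an active block, and either $s=0$ or $s-1$ is quiet.

When a spell begins at $s<N$, we open an additional account with one unit of money. By (\ref{eq:slack}), its first position can be financed without changing the process $Y$. The new account follows the rule of Lemma \ref{lem:mult}(iii), for the parameter $\theta$ and the length $N-s$, as long as the spell lasts. Afterwards it is left untouched. This is admissible, because the account of Step 2 pays the fee on every date of a spell.

Let $\bar X\ge X$ be the total wealth. Let $G_s(t)$, $s\le t\le N$, be the wealth that the account opened at $s$ would have if it were never interrupted. If $t\le N$ and $t-1$ belongs to the spell that began at $s$, then $\bar X(t)\ge G_s(t)$. Write $B_s\in\F_s$ for the event that a spell begins at $s$. For any stopping time $\tau\le N$,
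\[
e^{-\rho\tau}\bar X(\tau)^{-\theta}\le|y|^{-\theta}+\sum_{t\text{ quiet}}e^{-\rho(t+1)}X(t+1)^{-\theta}+\sum_{s<N}1_{B_s\cap\{\tau>s\}}\,e^{-\rho\tau}G_s(\tau)^{-\theta}.
\]
Condition the $s$-th term of the last sum on $\F_s$. Since $\rho\ge\Lambda(\theta)$, Lemma \ref{lem:mult}(iii) bounds its expectation by $Ke^{-\rho s}\PP^z(B_s)$. Furthermore, $\sum_se^{-\rho s}\PP^z(B_s)\le1+\Sigma$. By (\ref{eq:snell}),
\[
V_N(y,z)\le|y|^{-\theta}+\Sigma+K(1+\Sigma)
\]
for all $N$, which completes the proof.
\end{proof}

Two examples illustrate the results. The proportional costs are arbitrary in both.

(1) Let $d\ge2$, and let the log-returns be i.i.d. across assets and time. Suppose that they satisfy (A2), have positive mean and are negative with positive probability. By symmetry and strict convexity, $a=\theta y^\circ$ is a minimizer in (\ref{eq:H}) and Lemma \ref{lem:strict}(i) applies for every $\theta>0$. Hence $0<\theta_1<\theta_2$, and the fee lowers the value exactly when $\theta>\theta_1$. For $N(m,\sigma^2)$ log-returns,
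\[
H(\theta)=-m\theta+\frac{\sigma^2\theta^2}{2d},\qquad\theta_2=\frac{dm}{\sigma^2},\qquad I_0=\frac{dm^2}{2\sigma^2}.
\]
Another instance has $d=2$ and log-returns $m\pm\sigma$ with equal probabilities, where $\sigma/2<m<\sigma$. For small proportional costs it satisfies the assumptions of \cite{PS2}. So those assumptions do not make the fee irrelevant for all risk-averse investors.

(2) Take cash and one stock with i.i.d. $N(m,\sigma^2)$ log-returns, $m>0$. Then $\theta_2=m/\sigma^2$, and the optimal value is
\[
\min\Big\{-\frac{\Lambda(\theta)}\theta,\ \frac{m^2}{2\sigma^2\theta}\Big\}.
\]
For $\theta>\theta_2$ the minimizer in (\ref{eq:H}) has two positive coordinates. So buy-and-hold is optimal for every $C>0$, but not for $C=0$. With $m=0.02$ and $\sigma=0.2$, this applies to every relative risk aversion above $1.5$.

\section{Extensions}\label{sec:ext}

Theorem \ref{thm:main} holds for any initial wealth, but a rich investor needs a long time to become poor. To measure this time, we let the initial wealth grow with the horizon. By scaling, this is the same as letting the fee shrink. For $\theta>0$ put
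\[
\bar\theta=\sup\{s\ge\theta:\ \Lambda(s)\le\Psi(\theta)\}\in[\theta,\infty].
\]

\begin{theorem}\label{thm:horizon}
Assume (A1)--(A3) and $C>0$. Let $\theta,\alpha>0$ and $y\in(0,\infty)^d$. If the initial position for the horizon $T$ is $e^{\alpha T}y$, then
\[
\lim_{T\to\infty}\frac1T\ln\inf_\Pi\E^z\Big(\frac{X^\Pi(T)}{X^\Pi(0)}\Big)^{-\theta}=\max\big\{\Lambda(\theta),\ \Psi(\theta)-(\bar\theta-\theta)\alpha\big\}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $\epsilon>0$ and a finite $s\in[\theta,\bar\theta]$, so that $\Lambda(s)\le\Psi(\theta)$. Put $\rho=\Psi(\theta)+\epsilon$, and take $a\ge0$ with $|a|\ge\theta$ and $\Phi(a)<\rho$. Let $g$ be the average of two rules that attain $u_n(\theta)$ and $u_n(s)$ within a factor $2$. It is good for both $\theta$ and $s$. Use $\Pi(g,L)$ with large $n$ and $L$, and let $\nu$ be the index of the first idle block. For large $T$ we have $\nu\ge1$. By (\ref{eq:active}),
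\[
\E^z[X(jn)^{-p};\ \nu\ge j]\le X(0)^{-p}e^{jn(\Lambda(p)+\epsilon)},\qquad p\in\{\theta,s\}.
\]
In an active block, $X'<L$ implies $\gamma x|S(n)|<L$. So (\ref{eq:block}), (A2) and Markov's inequality give
\[
\E_j\big[(X')^{-\theta}+f_a(Y');\ X'<L\big]\le K'x^{-s}.
\]
Split the expectation according to the value of $\nu$, and apply Proposition \ref{prop:upper} from time $\nu n$ when $\nu n\le T$. This gives
\[
\E^zX(T)^{-\theta}\le K'X(0)^{-\theta}e^{T(\Lambda(\theta)+\epsilon)}+K'T\,X(0)^{-s}e^{\rho T}.
\]
Take the exponential rate, and then let $\epsilon\downarrow0$ and $s\uparrow\bar\theta$.

\emph{Lower bound.} The bound $\Lambda(\theta)$ is Lemma \ref{lem:mult}(i). Suppose that the second term of the maximum is strictly larger. Then $\theta<\bar\theta<\infty$, $\Lambda(\bar\theta)=\Psi(\theta)$, and
\[
v:=\Lambda'_+(\bar\theta)\ge\frac{\Psi(\theta)-\Lambda(\theta)}{\bar\theta-\theta}>\alpha,\qquad\Lambda^*(-v)=\bar\theta v-\Psi(\theta).
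\]
Take $\lambda\in(\alpha/v,1)$. By Lemma \ref{lem:dual}, every strategy has $X(\lfloor\lambda T\rfloor)\le1$ with probability at least $\exp(-\lambda T\Lambda^*(-v)-o(T))$. Apply Corollary \ref{cor:lower} to the remaining periods. The lower limit of $\frac1T\ln\inf_\Pi\E^zX^\Pi(T)^{-\theta}$ is then at least
\[
-\lambda\big(\bar\theta v-\Psi(\theta)\big)+(1-\lambda)\Psi(\theta)=\Psi(\theta)-\lambda v\bar\theta.
\]
Let $\lambda\downarrow\alpha/v$ and add $\theta\alpha$ for the normalization by $X(0)$.
\end{proof}

Without cash, (\ref{eq:fall}) gives $\Lambda(s)\ge\delta s+\ln\delta$, so $\bar\theta$ is finite. If $\Psi(\theta)>\Lambda(\theta)$, the fee therefore affects the exponential rate exactly when
\[
\frac{T}{\ln(X(0)/C)}\quad\text{tends to a limit greater than}\quad\frac{\bar\theta-\theta}{\Psi(\theta)-\Lambda(\theta)}.
\]
With cash, $\Lambda$ is convex and non-positive, hence non-increasing. Then $\bar\theta=\infty$, and the effect of the fee is not visible at horizons logarithmic in wealth.

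We turn to other cost structures. Replace $c(v)+C$ in (\ref{eq:budget}) by a Borel cost $\tilde c(v)$ such that, for some $C'>0$,
\[
\max\{C',c(v)\}\le\tilde c(v)\le c(v)+C,\qquad v\ne0.
\]
This covers the minimum commission $\max\{C,c(v)\}$ considered in \cite{PS2}. Our lower bounds use only two facts: every strategy is a fee-free strategy, and every transaction costs at least a positive constant. The strategies built for $c(v)+C$ remain admissible, with the surplus discarded. Hence Theorems \ref{thm:main}, \ref{thm:short}, \ref{thm:markov} and \ref{thm:horizon} hold for $\tilde c$ with the same function $\Psi$.

Finally, suppose that (A1)--(A2) hold and that one asset is a bank account with $\zeta^1\ge e^r$ for a constant $r>0$. Then (A3) fails and $H(s)\le-rs$, so (\ref{eq:Psi}) gives $\Psi=\Lambda$. The upper bound in Theorem \ref{thm:main} did not use (A3), and Lemma \ref{lem:mult}(i) matches it. Thus Theorem \ref{thm:main} remains true, and the fee is irrelevant for every $\theta>0$. If instead the fee grows in proportion to the bank account, we take this account as the unit of money. It becomes cash, and the results of Section \ref{sec:main} apply to discounted wealth, provided that all other assets can underperform the account in the same period.

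\section{Appendix}

We begin with an observation that follows from (\ref{eq:move}) and the homogeneity of $A_0$. Take any strategy and fix the observations up to time $t$, with $X(t)>0$. Its later positions, multiplied by $\eta/X(t)$, form a rule. So, as a function of the observations after $t$,
\begin{equation}\label{eq:restart}
\eta X(t+n)/X(t)\in\G_n,\qquad n\ge1.
\end{equation}
Conversely, for any $G\in\G_n$, a fee-free strategy can be continued from time $t$ so that $X(t+n)=\eta X(t)G$, with $G$ evaluated on the observations after $t$.

\begin{proof}[Proof of Lemma \ref{lem:mult}]
Every $G\in\G_n$ is at most $\prod_{t\le n}\max_i\zeta^i(t)$, and buy-and-hold has finite negative moments. Hence $0<u_n<\infty$. The observation above and (A1) give
\[
K^{-1}u_nu_m\le u_{n+m}\le Ku_nu_m,\qquad K=\kappa\eta^{-\theta}.
\]
Fekete's lemma, applied to $Ku_n$ and to $u_n/K$, gives the limit and the two-sided bound. The conditional inequality in (i) follows from (\ref{eq:restart}).

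For (ii), continue the rule after $\tau$ with a rule that attains $u_{N-\tau}$ within a factor $2$. This gives $u_N\le K\,\E[e^{(N-\tau)\Lambda(\theta)}X(\tau)^{-\theta}]$, and we use the lower bound on $u_N$.

For (iii), take a rule with $\E X(N)^{-\theta}\le2u_N$. By (i),
\[
\E^z\big[e^{(N-\tau)\Lambda(\theta)}X(\tau)^{-\theta}\big]\le K\,\E^zX(N)^{-\theta}\le Ke^{N\Lambda(\theta)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dense}]
We pass to proportions, as in \cite{PS2}. For $\pi_-,\pi$ in the unit simplex, let $e(\pi_-,\pi)$ be the root $s$ of $s+c(s\pi-\pi_-)=1$. The left-hand side has slope at least $1-\bar c$ in $s$, so $e$ is well defined and continuous. Its values lie in $[\eta,1]$.

A rule with pre-transaction proportions $\pi_-(t)$ and post-transaction proportions $\pi(t)$ has
\[
G\le\prod_{t<n}e\big(\pi_-(t),\pi(t)\big)\,\big(\pi(t)\cdot\zeta(t+1)\big),
\]
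with equality if nothing is discarded. The right-hand side is continuous in $(\pi(0),\dots,\pi(n-1))$ and is at least $\eta^n\prod_{t\le n}\min_i\zeta^i(t)$.

For each $t$, fix a countable algebra that generates the Borel sets of observation histories of length $t$. Let $\mathcal R_n$ consist of the rules that discard nothing and whose proportions are rational-valued simple functions over these algebras. Under any law, such functions approximate arbitrary Borel proportions in probability. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
We adapt the subadditive proof of Cram\'er's theorem (\cite{DZ}, Section 6.1). Let
\[
q_n(b)=\kappa^{-1}\inf_{G\in\G_n}\PP\{G\le\eta e^b\}.
\]
By (\ref{eq:restart}), every strategy satisfies $\PP^z\{X(t+n)\le e^bX(t)\,|\,\F_t\}\ge q_n(b)$. In particular,
\begin{equation}\label{eq:super}
q_{n+m}(b+b')\ge q_n(b)q_m(b').
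\end{equation}
The bound $G\le\prod_t\max_i\zeta^i(t)$ and Markov's inequality give $\bar k$ with $q_n(n\bar k)\ge1/(2\kappa)$ for all $n$. Define
\[
\psi(k)=\inf_{\epsilon>0}\liminf_{n\to\infty}\frac1n\ln q_n\big(n(k+\epsilon)\big)\in[-\infty,0].
\]
This function is non-decreasing and right-continuous, and it vanishes for $k\ge\bar k$. It is concave by (\ref{eq:super}). Moreover, $q_{jn+r}(jb+r\bar k)\ge q_n(b)^j/(2\kappa)$ for $0\le r<n$, and so $q_n(b)\le e^{n\psi(b/n)}$.

Let $\varphi(\theta)=\sup_k(\psi(k)-\theta k)$ for $\theta\ge0$. By Fenchel duality $\psi=-\varphi^*$. We have $\varphi(0)=0$ and $\varphi(\theta)\ge-\theta\bar k$, while Chebyshev's inequality gives $\varphi\le\Lambda$. Being finite, convex and lower semicontinuous, $\varphi$ is continuous on $[0,\infty)$. It remains to prove $\Lambda\le\varphi$.

Fix $0<\epsilon<\theta$ and put $\bar\varphi=\max(\varphi(\theta-\epsilon),\varphi(\theta+\epsilon))$. We know that $q_n(b)\le e^{n\varphi(s)+sb}$ for $s=\theta\pm\epsilon$. So for each $j\in\mathbb Z$ there is $G_j\in\G_n$ with
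\[
\PP\{\ln G_j\le j\}\le Ke^{n\bar\varphi+\theta j-\epsilon|j|}.
\]
The weights $w_j=1/(4+4j^2)$ have sum less than one. Splitting capital, we obtain $G\in\G_n$ with $G\ge w_jG_j$ for all $j$. The numbers $b_j=j+\ln w_j$ increase from $-\infty$ to $\infty$ in steps smaller than $2$, and $\ln G\le b_j$ implies $\ln G_j\le j$. Hence $G>0$ a.s., and
\[
\E\,G^{-\theta}\le\sum_je^{-\theta(b_j-2)}\PP\{\ln G\le b_j\}\le Ke^{n\bar\varphi}\sum_j(1+j^2)^\theta e^{-\epsilon|j|}.
\]
Thus $\Lambda(\theta)\le\bar\varphi$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:strict}]
Both parts are proved by contradicting Lemma \ref{lem:mult}(ii). Let $Y^\circ(t)=y^\circ S(t)$, $X^\circ=|Y^\circ|$ and $R>1$.

(i) The convex function $t\mapsto\Phi(a+t(\mathbf e_i-\mathbf e_j))$ has a local, hence global, minimum at $0$. So some $b=a+t(\mathbf e_i-\mathbf e_j)$ has $\Phi(b)>\Phi(a)=H(\theta)$. Let $\tau$ be the first time at which $S^i/S^j\notin[1/R,R]$. Before $\tau$, the ratio $f_b(Y^\circ)/f_a(Y^\circ)$ is bounded above and away from zero. Lemma \ref{lem:green} and (\ref{eq:fa}) therefore give
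\[
e^{-NH(\theta)}\E[X^\circ(N)^{-\theta};\ \tau>N]\to0\qquad\text{as }N\to\infty.
\]
At time $\tau$ we have $(X^\circ)^{-\theta}\le R^{-\min(a_i,a_j)}f_a(Y^\circ)$. Optional stopping gives
\[
\E[e^{-\tau H(\theta)}X^\circ(\tau)^{-\theta};\ \tau\le N]\le\kappa f_a(y^\circ)R^{-\min(a_i,a_j)}.
\]
If $\Lambda(\theta)=H(\theta)$, then taking $R$ and then $N$ large contradicts Lemma \ref{lem:mult}(ii) at the time $\tau\wedge N$.

(ii) Take $a\ge0$ with $|a|=\theta_0$ and $\Phi(a)=\rho$. Since $\Lambda\le H$, we only need to exclude $\Lambda(\theta_0)=\rho$. The differentiable function $h(s)=\Phi(sa/\theta_0)$ satisfies $h\ge H\ge\Lambda$. It exceeds $\rho$ on $[\theta,\theta_0)$ and equals $\rho$ at $\theta_0$, so $h'(\theta_0)\le0$. If $\Lambda(\theta_0)=\rho$, then $\Lambda'_+(\theta_0)\le0$, and $\Lambda$ is non-increasing on $[0,\theta_0]$. As $\Lambda(\theta)\le\rho$, it follows that $\Lambda=\rho$ on $[\theta,\theta_0]$.

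Put $\beta=(\theta_0-\theta)/2$ and $s=\theta+\beta$. Let $X^1$ be the wealth of the rule from Lemma \ref{lem:mult}(iii), for the parameter $\theta$ and the length $N$. Then $X=(X^\circ+X^1)/2$ is also the wealth of a rule. Let $\tau$ be the first time at which $X^\circ\notin[1/R,R]$. Considering separately the exit upwards and the exit downwards, we get on $\{\tau\le N\}$
\[
(2X(\tau))^{-s}\le R^{-\beta}\big(X^1(\tau)^{-\theta}+f_a(Y^\circ(\tau))\big).
\]
By Lemma \ref{lem:mult}(iii) and optional stopping, $\E[e^{-\rho\tau}X(\tau)^{-s};\ \tau\le N]\le KR^{-\beta}$, with $K$ independent of $R$ and $N$.

On $\{\tau>N\}$ we have $(2X(N))^{-s}\le R^\beta X^\circ(N)^{-\theta}$. By (\ref{eq:green}),
\[
e^{-\rho N}\E[X^\circ(N)^{-\theta};\ \tau>N]\to0.
\]
Since $\Lambda(s)=\rho$, taking $R$ and then $N$ large contradicts Lemma \ref{lem:mult}(ii) for the parameter $s$.
\end{proof}

\end{document}
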